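# Approximation Theory of Image Restoration from Random Samples: Reduction to a Single Linear Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the worst-case error of restoring an image from linear measurements that are sampled independently, or uniformly without replacement, and carry noise bounded in mean square. The operator, the symmetric convex class of images and the error norm are arbitrary. With high probability, the error from $Cn\log n$ samples is at most $C\log n$ times the median worst-case error of estimating one linear functional from $n$ samples, where the hardest functional is chosen before the samples are drawn. The constant $C$ is absolute. In general the order $n\log n$ is necessary, and polylogarithmic oversampling cannot bring the loss below order $\log n/\log\log n$. We then consider partial Fourier samples of real periodic images. For every sampling density and the unit ball of every translation invariant norm, we bound the error above and below by the radii of explicit deterministic convex sets. The two bounds differ only by powers of logarithms, in the error and in the sample size.

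## 1. Introduction

An imaging system often delivers only part of its measurements, because detectors fail, packets are lost or the scan has to be short. The image $f$ must then be restored from

$$g[k]=(Af)[k]+\text{noise},\qquad k\in\Lambda, \tag{1.1}$$

where $A$ is linear and $\Lambda$ is a sample from a finite index set $\Omega$. We write $\|v\|_\Lambda^2=|\Lambda|^{-1}\sum_{k\in\Lambda}|v[k]|^2$. About the noise we assume only that $\|Af-g\|_\Lambda\le\eta$. A standard method is the wavelet frame model [7]

$$\min_{u\in[0,M]^\Omega}\|\lambda\cdot Wu\|_1\quad\text{subject to}\quad\|Au-g\|_\Lambda\le\eta . \tag{1.2}$$

Cai, Choi and Yang [6], extending [8], used covering numbers to bound the error of (1.2) when $\Lambda$ is uniformly random; see also [5]. Their estimate requires $\|A\|_\infty/\sigma_{\min}(A)$ to be bounded and has no converse. It does not apply to Fourier samples, which they leave for future work. This paper asks what determines the error when nothing is assumed about $A$. Our settings are the following.

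1. $A$ is any linear operator, with real or complex values.
2. $\Lambda$ is a uniformly random $m$-subset of $\Omega$, or consists of $m$ independent draws from any distribution.
3. The images form a translate of a symmetric convex set, such as the class associated with (1.2). The error is measured in any seminorm.

The worst-case error is hard to analyze because the direction in which the restoration goes wrong depends on $\Lambda$. A much easier task is to fix one linear functional $y$ of norm at most one, then draw $n$ samples, and estimate only the number $y(f)$. The optimal worst-case error for this task is the value of a convex program. Let $e_n$ be its median, maximized over $y$. We will show that

$$e_m\ \le\ \text{worst-case error from $m$ samples}\ \le\ C\,e_n\ln n\qquad\text{if } m\ge Cn\ln n . \tag{1.3}$$

The first inequality holds for every method, with probability at least $1/2$. The second holds for every method that returns a member of the class consistent with the data, including (1.2), with probability at least $1-1/n$. The constant $C$ does not depend on $A$, the class, the norm, $\eta$ or the resolution. We also show by examples that neither logarithm can be removed.

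In the literature, the error of random sampling is usually controlled by a sufficient condition. Learning theory uses covering numbers or Rademacher averages [6, 24]. Compressed sensing uses incoherence and restricted isometries [1, 12, 22], combined with quasi-diagonalization for ill-posed operators [2]. These conditions are not necessary.

The quantity in (1.3) is also studied as the radius of random information [11, 14, 23], and the closest results we know come from that field. For ellipsoids, matrix concentration treats all functionals at once [4, 23]. For Sobolev balls, integration and $L_1$ approximation from a given point set have errors of the same order [13]. We know of no earlier comparison for general convex classes.

Our proof uses no measure of the size of the class. It repeatedly replaces a functional that is bad for $\Lambda$ by one that is almost as bad but carries less information about $\Lambda$. This is modelled on the proofs of the spread lemma in combinatorics [3, 10], especially the versions based on entropy and posterior resampling [20, 25].

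As an application, we treat the Fourier problem raised in [6], for every sampling density and every translation invariant norm as the prior. Up to logarithms, the error is the size of the largest member of the class that vanishes at the frequently sampled frequencies and whose aliasing artifact also lies in the class, after allowing for noise. This is a two-sided form of the incoherent aliasing heuristic of sparse MRI [16]. Earlier guarantees, such as [1, 2, 12], are upper bounds for particular priors.

Section 2 contains the results: preliminaries in Section 2.1, arbitrary operators in Section 2.2, and Fourier samples in Section 2.3. The longer proofs are in Section 3, and Section 4 concludes.

## 2. Approximation error of image restoration from random samples

### 2.1. Preliminaries

Let $X$ be a real vector space, possibly an infinite dimensional space of functions. Let $\Omega$ be finite, let $A:X\to\mathbb C^\Omega$ be real-linear, and fix $\eta\ge0$. A random sample $\Lambda_m$ of size $m$ follows one of two schemes.

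- **S1.** $\Lambda_m$ is a uniformly random $m$-subset of $\Omega$, where $m\le|\Omega|$. In this case $\mu$ denotes the uniform distribution.
- **S2.** $\Lambda_m$ is a list of $m$ independent draws from a distribution $\mu$ on $\Omega$. Sums over $\Lambda_m$ count multiplicity.

We put $\|v\|_\mu^2=\sum_k\mu_k|v[k]|^2$. The symbols $\epsilon_i$ denote independent random signs.

**Definition 2.1.** Let $c\ge2$. A nonempty set $K\subseteq X$ is *$c$-admissible* if $tK\subseteq K$ for $|t|\le1$ and $K+K\subseteq cK$.

Symmetric convex sets are $2$-admissible. The class of images is $\mathcal F=f_0+K$ for some $f_0\in X$. The letter $C$ denotes constants that depend only on $c$.

In the model (1.2), $\Omega$ is an $N\times N$ grid with $N\ge2$, and

$$\|\lambda\cdot Wu\|_1=\sum_{l,\alpha,k}\lambda_{l,\alpha}[k]\,|(W_{l,\alpha}u)[k]| .$$

The weights are positive, and the $W_{l,\alpha}$ are the periodic convolutions with the high pass filters of a tensor product B-spline tight frame. These filters annihilate constants, so

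$$\{f\in[0,M]^\Omega:\|\lambda\cdot Wf\|_1\le V\}=\tfrac M2+K,\qquad K=\{x:\|x\|_\infty\le\tfrac M2,\ \|\lambda\cdot Wx\|_1\le V\}. \tag{2.1}$$

If $f$ lies in this class, then so does every solution $u^\Lambda$ of (1.2). Replacing $\ell_1$ by $\ell_p$ with $0<p<1$ gives a $2^{1/p}$-admissible set.

**Definition 2.2.** For a sample $\Lambda$ and a linear functional $y:X\to\mathbb R$, put

$$K_\Lambda=\{x\in K:\|Ax\|_\Lambda\le\eta\},\qquad h_\Lambda(y)=\sup_{x\in K_\Lambda}y(x),$$

$$\omega_n(y)=\min\big\{t\in[0,\infty]:\ \mathbb P\{h_{\Lambda_n}(y)\le t\}\ge\tfrac12\big\}.$$

For convex $K$, $h_\Lambda(y)$ is the least worst-case error with which $y(f)$ can be estimated from (1.1); see [19]. The number $\omega_n(y)$ is its median.

We measure errors by $\|x\|=\sup_{y\in\mathcal Y}|y(x)|$, where $\mathcal Y$ is a set of linear functionals. Every seminorm has this form. For a given $\Lambda$, we use two errors.

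- $\mathcal E_*(\Lambda)$ is the least worst-case error of any method, over all $f\in\mathcal F$ and all $g$ with $\|Af-g\|_\Lambda\le\eta$.
- $\mathcal E(\Lambda)$ is the supremum of $\|u-f\|$ over all $u,f\in\mathcal F$ that satisfy this constraint with a common $g$. For the class (2.1), it bounds the error of (1.2).

They satisfy

$$\sup_{x\in K_\Lambda}\|x\|\ \le\ \mathcal E_*(\Lambda)\ \le\ \mathcal E(\Lambda)\ \le\ c\sup_{x\in K_\Lambda}\|x\| . \tag{2.2}$$

Indeed, for $x\in K_\Lambda$ both images $f_0\pm x$ are consistent with $g=Af_0$. Conversely, any two images consistent with the same $g$ differ by an element of $cK_\Lambda$.

### 2.2. Error analysis for arbitrary operators

Our main result compares the random function $h_{\Lambda_m}$ with the deterministic function $\omega_n$. Its proof is given in Section 3.1.

**Theorem 2.3.** *Let $K$ be $c$-admissible and assume S1 or S2. Let $n\ge2$, $R\ge2$, $\tau>0$ and*

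$$m\ge Cn\,(R\ln n+\tau).$$

*Then, with probability at least $1-e^{-\tau}$, all linear functionals $y$ simultaneously satisfy*

$$h_{\Lambda_m}(y)\le C\Big(1+\frac{\ln n}{\ln R}\Big)\,\omega_n(y).$$

The precise form of (1.3) follows.

**Theorem 2.4.** *Let $K$ be $c$-admissible, assume S1 or S2, and put $e_n=\sup_{y\in\mathcal Y}\omega_n(y)$.*

1. *For every $m$, we have $\mathcal E_*(\Lambda_m)\ge e_m$ with probability at least $1/2$.*
2. *If $n,R,\tau,m$ are as in Theorem 2.3, then $\mathcal E(\Lambda_m)\le C(1+\ln n/\ln R)\,e_n$ with probability at least $1-e^{-\tau}$.*

*Proof.* We have $\sup_{x\in K_\Lambda}\|x\|=\sup_{y\in\mathcal Y}h_\Lambda(y)$. Hence part 2 follows from (2.2) and Theorem 2.3. For part 1, let $t<e_m$ and choose $y\in\mathcal Y$ with $\omega_m(y)>t$. Then $\mathcal E_*(\Lambda_m)\ge h_{\Lambda_m}(y)>t$ with probability greater than $1/2$. Now let $t\uparrow e_m$. ∎

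The next theorem, proved in Section 3.2, shows that these bounds cannot be improved in general, even for noiseless inpainting with a convex class.

**Theorem 2.5.** *Let $A=I$ and $\eta=0$.*

1. *Let $|\Omega|=n\ge2$ and $K=[-1,1]^\Omega$, and assume S2 with uniform $\mu$. Suppose that $h_{\Lambda_m}\le D\omega_n$ holds with probability at least $1-e^{-\tau}$ for some $D<\infty$ and $\tau\ge1$. Then $m\ge n(\ln n+\tau)/5$.*
2. *Let $L\ge T\ge2$ be powers of two. There are a grid $\Omega$, a symmetric convex set $K\subseteq\mathbb R^\Omega$, a set $\mathcal Y$ and an integer $n\in[L^T,L^{20T}]$ such that, under S1,*

$$e_n\le\tfrac98\qquad\text{and}\qquad\mathbb P\Big\{\sup_{y\in\mathcal Y}h_{\Lambda_{Ln}}(y)\ge T\Big\}\ge\tfrac{31}{32}.$$

Thus oversampling by a factor $L$ can leave a loss of order $\ln n/\ln L$. Theorem 2.3 gives this order when $L\ge\ln^2n$ and $n$ is large. Taking $L$ to be a fixed power of $T$ shows that a loss of order $\ln n/\ln\ln n$ survives any polylogarithmic oversampling.

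To bound $\omega_n(y)$, it suffices to exhibit one estimator of one number. The simplest choice is a weighted sample mean.

**Lemma 2.6.** *Assume S1 or S2. Let $\gamma\in\mathbb C^\Omega$, $y_k(x)=\operatorname{Re}\big(\overline{\gamma[k]}(Ax)[k]\big)$ and $y=\sum_k\mu_ky_k$. If $k_1,\dots,k_n$ are independent with law $\mu$, then*

$$\omega_n(y)\le2\eta\|\gamma\|_\mu+\frac4n\,\mathbb E\sup_{x\in K}\sum_{i=1}^n\epsilon_i\,y_{k_i}(x).$$

We first illustrate this in the setting of [6]. Let $\|\nabla u\|_1$ be the sum of $|u[k]-u[k']|$ over adjacent pixels. By [6, Lemma 2.6], $\|\nabla u\|_1\le C_W\|Wu\|_1$, where $\|Wu\|_1$ has all weights equal to one and $C_W$ depends only on the filters.

**Corollary 2.7.** *Assume S1, and let $A$ be a real invertible matrix. Let $\lambda_*$ be the least weight and put $s=1+C_WV/(M\lambda_*)$. With probability at least $1-|\Omega|^{-1}$, the following holds for all $f$ in the class (2.1) and all $g$ with $\|Af-g\|_\Lambda\le\eta$. Every solution of (1.2) satisfies*

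$$\frac1{|\Omega|}\|u^\Lambda-f\|_2^2\le\frac C{\sigma_{\min}^2(A)}\Big(\|A\|_\infty^2M^2\,\frac{s\ln^4|\Omega|}m+\eta^2\ln^2|\Omega|\Big).$$

Both statements are proved in Section 3.3.

**Remark 2.8.** The hypotheses of [6, Theorem 2.8] give $V=O(|\Omega|^{1/2})$ and $\lambda_*\ge|\Omega|^{-\max\{-\beta,0\}/2}$, where $|\beta|<1$. With $\rho=m/|\Omega|$, this yields $s/m=O(\rho^{-1}|\Omega|^{-\min\{1+\beta,1\}/2})$. Up to logarithms, this is the square of the sampling term in [6], while our noise term is larger by a factor $\ln^2|\Omega|$. A rate of this kind can also be derived from [24]. The next application uses more of Theorem 2.3, namely that a single event controls all weights $\gamma$, each with its own bound.

### 2.3. Restoration from partial Fourier samples

Let $\Omega=\mathbb Z_N^2$ with $N\ge2$, let $X=\mathbb R^\Omega$, and let $Ax=\hat x$ be the unitary discrete Fourier transform. Since $|\hat x[k]|=|\hat x[-k]|$, we may assume that $\mu_k=\mu_{-k}$. Let $K$ be the unit ball of a translation invariant norm $J$. For example, if the weights do not depend on the position, then (2.1) corresponds to

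$$J(x)=\max\{2\|x\|_\infty/M,\ \|\lambda\cdot Wx\|_1/V\}. \tag{2.3}$$

The component of $x$ at the frequency $k$ is

$$(\Pi_kx)[j]=|\Omega|^{-1/2}\operatorname{Re}\big(\hat x[k]e^{2\pi ik\cdot j/N}\big)=\frac1{|\Omega|}\sum_{t\in\Omega}\cos\Big(\frac{2\pi k\cdot t}N\Big)\,x[j-t]. \tag{2.4}$$

**Definition 2.9.** Let $k_1,\dots,k_n$ be independent with law $\mu$. The *aliasing seminorm* is

$$a_n(v)=\mathbb E\,J\Big(\sum_{i=1}^n\epsilon_i\,\Pi_{k_i}v\Big).$$

Let $H_n=\{k:n\mu_k>1/2\}$, and define

$$\mathcal G_n=\big\{x\in K:\ x=v+w\ \text{ for some }v,w\in X\text{ with }\ a_n(v)\le1,\ \ \hat v|_{H_n}=0,\ \ \|\hat w\|_\mu\le\eta\big\}.$$

The sum $\sum_i\Pi_{k_i}v$ is the zero-filled reconstruction of $v$, and $a_n(v)$ measures its random fluctuation in symmetrized form. The set $\mathcal G_n$ is deterministic, compact and convex.

**Theorem 2.10.** *In the setting above, assume S1 or S2. Let $\|\cdot\|$ be any seminorm and put $r_n=\max_{x\in\mathcal G_n}\|x\|$.*

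1. *If $n\ge2$, $\tau>0$ and $m\ge Cn(\ln n+\tau)$, then with probability at least $1-2e^{-\tau}$,*

$$K_{\Lambda_m}\subseteq C\ln n\,\ln^2|\Omega|\;\mathcal G_n\qquad\text{and}\qquad\mathcal E(\Lambda_m)\le C\ln n\,\ln^2|\Omega|\;r_n .$$

2. *For every $m$, we have $\mathcal E_*(\Lambda_m)\ge r_{512m}/65$ with probability at least $1/4$.*

The proof is in Section 3.4.

**Remark 2.11.** For the norm (2.3), the aliasing seminorm has a simple form. Put $\Sigma_n(v)=\mathbb E\big(\sum_i|\hat v[k_i]|^2\big)^{1/2}$ and

$$\tilde a_n(v)=\frac{|\Omega|^{1/2}}V\sum_{l,\alpha}\lambda_{l,\alpha}\,\Sigma_n(W_{l,\alpha}v)+\frac{\Sigma_n(v)}{M|\Omega|^{1/2}} .$$

Then $C^{-1}\tilde a_n\le a_n\le C\sqrt{\ln|\Omega|}\,\tilde a_n$.

Indeed, $\|\Pi_kv\|_\infty\le|\Omega|^{-1/2}|\hat v[k]|$ and $\|\Pi_kv\|_2^2\ge|\hat v[k]|^2/2$. So Khintchine's inequality gives $\mathbb E\|\sum_i\epsilon_i\Pi_{k_i}v\|_1\asymp|\Omega|^{1/2}\Sigma_n(v)$. This applies to each band, because $W_{l,\alpha}$ commutes with $\Pi_k$. The maximum norm is bounded below by $|\Omega|^{-1}\|\cdot\|_1$, and above by Hoeffding's inequality and a union bound.

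## 3. Technical proofs

### 3.1. Proof of Theorem 2.3

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms [9]. Inside $\mathrm{KL}$, a random variable stands for its law. We discard the indices with $\mu_k=0$, and we let $\pi$ be the law of $\Lambda_m$.

The first lemma says that a small part of a biased sample is much less biased.

**Lemma 3.1.** *There is a random rule that turns a sample $\Lambda$ of size $m$ into a list $\kappa\in\Omega^m$ with the following properties.*

1. *Given $\Lambda$, each $\kappa_i$ is uniformly distributed on $\Lambda$. If $\Lambda\sim\pi$, then $\kappa\sim\mu^m$.*
2. *Let $\ell\le m$ and $L=\lfloor m/\ell\rfloor$. Let $\xi$ be chosen uniformly from $L$ fixed disjoint blocks of $\kappa$ of length $\ell$. Then, for every law of $\Lambda$,*

$$\mathrm{KL}(\xi\,\|\,\mu^\ell)\le\mathrm{KL}(\Lambda\,\|\,\pi)/L .$$

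*Proof.* Under S2, permute $\Lambda$ at random. Under S1, draw $m$ independent uniform elements of $\Omega$ and keep only the partition of $\{1,\dots,m\}$ that records which of them coincide. Then label its classes by a uniformly random injection into $\Lambda$. A uniform injection into a uniform $m$-subset is a uniform injection into $\Omega$, so part 1 holds.

By data processing, $\mathrm{KL}(\kappa\|\mu^m)\le\mathrm{KL}(\Lambda\|\pi)$. Relative entropy with respect to a product measure is superadditive over disjoint blocks, and it is convex. This gives part 2. ∎

The second lemma is a one-sided variant of Marton's coupling [18]. Allowing blank entries makes the bound linear in the relative entropy. Let $*$ be a blank symbol, put $(Ax)[*]=0$, and let $\nu=\frac12\mu+\frac12\delta_*$.

**Lemma 3.2.** *Every random $\xi\in\Omega^\ell$ can be coupled with $\zeta\sim\nu^\ell$ so that the set $S=\{i:\zeta_i\notin\{\xi_i,*\}\}$ satisfies $\mathbb E|S|\le\mathrm{KL}(\xi\,\|\,\mu^\ell)$.*

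*Proof.* First let $\ell=1$ and $\xi\sim p$. Take a coupling that puts mass at least $\min\{p_k,\mu_k/2\}$ on each pair $(k,k)$. For $r\ge0$ we have $(\frac12-r)_+\le r\ln r-r+1$, because the right side is nonnegative and $r\ln r\ge-1/e$. Hence

$$\mathbb E|S|\le\sum_k\mu_k\Big(\frac12-\frac{p_k}{\mu_k}\Big)_+\le\mathrm{KL}(p\,\|\,\mu).$$

For general $\ell$, generate $\zeta_i$ from $\xi_i$ by applying this coupling to the conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$, with fresh randomness for each $i$. Given all earlier $\xi_j$ and $\zeta_j$, the variable $\zeta_i$ has law $\nu$. Thus $\zeta\sim\nu^\ell$, and the chain rule gives the bound. ∎

The third lemma, an Auerbach basis argument, quantizes a few measurements without any bound on their size.

**Lemma 3.3.** *Let $Q\subseteq X$ be finite, let $B:X\to\mathbb R^d$ be linear, and let $b\in\mathbb N$. Then $Q$ can be split into at most $(2b)^d$ cells with the following property. If $x,x'$ lie in one cell, then $B(x'-x)=Bv$, where $v$ is a linear combination of at most $d$ elements of $Q$ with coefficients in $[-1/b,1/b]$.*

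*Proof.* Among the bases of $\operatorname{span}BQ$ contained in $BQ$, choose one of largest volume. By Cramer's rule, every element of $BQ$ has coordinates in $[-1,1]$ in this basis. Cut the range of each coordinate into $2b$ equal intervals. ∎

*Proof of Theorem 2.3.* Set

$$\ell=8n,\quad T=\lceil\log_R(32\ell)\rceil,\quad\Delta=8c^2+1,\quad D=T\Delta+9,\quad b=\big\lceil Dc^{\lceil\log_2(2\ell)\rceil}\big\rceil,\quad q=4\ell b^2 .$$

Then $D\le C(1+\ln n/\ln R)$ and $\ln q\le C\ln n$. If the constant in the hypothesis on $m$ is large enough, then $L=\lfloor m/\ell\rfloor$ satisfies

$$L\ge8R\ln(2q)\qquad\text{and}\qquad L\ge32(\tau+\ln16+T\ln8). \tag{3.1}$$

Let $\mathcal B$ be the set of samples $\Lambda$ such that $h_\Lambda(y)>D\omega_n(y)$ for some $y$. We assume that $\pi(\mathcal B)>e^{-\tau}$ and derive a contradiction.

**Step 1: witnesses.** By scaling, for each $\Lambda\in\mathcal B$ we can choose a functional $y$ with $\omega_n(y)\le1$ and $h_\Lambda(y)>D$. Let $\mathcal Y_0$ be the finite set of these functionals and their negatives, and define the seminorm $|x|_0=\max_{y\in\mathcal Y_0}y(x)$. Scaling down a suitable element of $K_\Lambda$, we find $x_\Lambda\in K_\Lambda$ and $y_\Lambda\in\mathcal Y_0$ with

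$$y_\Lambda(x_\Lambda)=|x_\Lambda|_0=D .$$

**Step 2: good lists.** For $\zeta\in(\Omega\cup\{*\})^\ell$ and $S\subseteq\{1,\dots,\ell\}$, define the seminorm

$$p_{\zeta,S}(x)=\Big(\frac1n\sum_{i\notin S}|(Ax)[\zeta_i]|^2\Big)^{1/2}.$$

Call $\zeta$ *good for* $y$ if $y(x)\le1$ for all $x\in K$ with $p_{\zeta,\emptyset}(x)\le\eta$. We claim that

$$\nu^\ell\{\zeta:\ \zeta\text{ is good for }y\}\ge\tfrac14\qquad\text{for every }y\in\mathcal Y_0 . \tag{3.2}$$

Draw from $\nu$ until $n$ nonblank entries have appeared, counting only distinct ones under S1. The collected sample is distributed as $\Lambda_n$ and is independent of the waiting time. The waiting time has mean at most $4n$; under S1 this uses $n\le m/2\le|\Omega|/2$. So it is at most $\ell$ with probability at least $1/2$. Independently, $h_{\Lambda_n}(y)\le1$ with probability at least $1/2$. When both events occur, the first $\ell$ draws are good for $y$. This proves (3.2).

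**Step 3: cells.** Fix $\zeta$ and $S$. The set $K^{\zeta,S}=\{x\in K:p_{\zeta,S}(x)\le8\eta\}$ is $c$-admissible. Apply Lemma 3.3 with

$$Q=\{x_\Lambda:\Lambda\in\mathcal B\}\cap K^{\zeta,S},\qquad Bx=\big((Ax)[\zeta_i]\big)_{i\in S}\in\mathbb R^{2|S|},$$

and number the cells by integers from $1$ to $(2b)^{2|S|}$. We claim that

$$y(x')-y(x)\le\Delta\quad\text{if $x,x'$ lie in one cell and $\zeta$ is good for $y\in\mathcal Y_0$.} \tag{3.3}$$

Let $v$ be given by Lemma 3.3. It has at most $2\ell$ terms. A sum of at most $2^j$ elements of a $c$-admissible set lies in $c^j$ times that set. So the choice of $b$ gives $v\in K^{\zeta,S}$ and $|v|_0\le2\ell D/b\le1$.

The vector $z=x'-x-v$ lies in $c^2K^{\zeta,S}$ and satisfies $Bz=0$. Hence $z\in8c^2K$ and $p_{\zeta,\emptyset}(z)\le8c^2\eta$. Since $\zeta$ is good for $y$, we get $y(z)\le8c^2$. Adding $y(v)\le1$ proves (3.3).

**Step 4: the induction hypothesis.** For $j=0,\dots,T$, we construct a random pair $(\Lambda,Y)$ with values in $\mathcal B\times\mathcal Y_0$ such that

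- (a) the law of $\Lambda$ is at most $8^je^\tau\pi$;
- (b) $Y(x_\Lambda)\ge D-j\Delta$ almost surely;
- (c) $\theta_j:=\min\big\{\ell,\ (I(\Lambda;Y)+\tau+j\ln8)/L\big\}\le\ell R^{-j}+\frac1{16}$.

For $j=0$, take $\Lambda\sim\pi(\cdot\mid\mathcal B)$ and $Y=y_\Lambda$.

Suppose that the pair at stage $j\le T$ is given. Generate $\xi$ from $\Lambda$ by Lemma 3.1. Then generate $\zeta$ and $S$ by applying Lemma 3.2 to the conditional law of $\xi$ given $Y$. The list $\zeta$ has law $\nu^\ell$ for every value of $Y$, so $\zeta$ *is independent of* $Y$. By (a),

$$\mathbb E_Y\,\mathrm{KL}\big((\Lambda\mid Y)\,\|\,\pi\big)=I(\Lambda;Y)+\mathrm{KL}(\Lambda\,\|\,\pi)\le I(\Lambda;Y)+\tau+j\ln8 .$$

The two lemmas and the trivial bound $|S|\le\ell$ therefore give $\mathbb E|S|\le\theta_j$.

Let $G$ be the event that $\zeta$ is good for $Y$ and $\sum_i|(Ax_\Lambda)[\xi_i]|^2\le64n\eta^2$. Each $\xi_i$ is uniform on $\Lambda$, so this sum has mean at most $8n\eta^2$. By (3.2) and Markov's inequality,

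$$\mathbb P(G)\ge\tfrac14-\tfrac18=\tfrac18 .$$

On $G$ we have $x_\Lambda\in K^{\zeta,S}$, because $\zeta_i\in\{\xi_i,*\}$ for $i\notin S$.

**Step 5: resampling.** Let $j<T$. In this step we work under $\mathbb P'=\mathbb P(\cdot\mid G)$, which is at most $8\mathbb P$. Let $Z$ consist of $S$ and the number of the cell that contains $x_\Lambda$.

At most $q^t$ values of $Z$ have $|S|=t$. The weights $2^{-t-1}q^{-t}$ on these values have total mass at most one, so Gibbs' inequality gives

$$H(Z)\le\ln2+\ln(2q)\,\mathbb E'|S|\le\ln2+8\theta_j\ln(2q).$$

The law of $(Y,\zeta)$ under $\mathbb P'$ is at most $8$ times a product measure. Mutual information is the least relative entropy with respect to a product measure, so $I(Y;\zeta)\le\ln8$. Therefore

$$I(Y;\zeta,Z)\le\ln16+8\theta_j\ln(2q). \tag{3.4}$$

Let $(\Lambda',Y')$ be a conditionally independent copy of $(\Lambda,Y)$ given $(\zeta,Z)$. We take $(\Lambda,Y')$ as the pair at stage $j+1$. Property (a) holds because $\mathbb P'\le8\mathbb P$.

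For (b), note that $(\Lambda',Y',\zeta,Z)$ and $(\Lambda,Y,\zeta,Z)$ have the same law. Almost surely, therefore, $\zeta$ is good for $Y'$, the vectors $x_{\Lambda'}$ and $x_\Lambda$ lie in the same cell, and $Y'(x_{\Lambda'})\ge D-j\Delta$. By (3.3), $Y'(x_\Lambda)\ge D-(j+1)\Delta$.

For (c), conditional independence gives $I(\Lambda;Y')\le I(Y';\zeta,Z)=I(Y;\zeta,Z)$. By (3.4) and (3.1),

$$\theta_{j+1}\le\frac{\theta_j}R+\frac1{32}\le\ell R^{-j-1}+\frac1{16}.$$

**Step 6: the contradiction.** At stage $T$,

$$\mathbb P\{S\ne\emptyset\}\le\theta_T\le\tfrac1{32}+\tfrac1{16}<\mathbb P(G).$$

So with positive probability $G$ occurs and $S=\emptyset$. In that case $x_\Lambda\in K^{\zeta,\emptyset}$ and $\zeta$ is good for $Y$, which gives $Y(x_\Lambda)\le8$. But (b) gives $Y(x_\Lambda)\ge D-T\Delta=9$. ∎

### 3.2. Proof of Theorem 2.5

*Part 1.* Each pixel belongs to $\Lambda_n$ with probability greater than $1/2$. So $\omega_n$ vanishes on every coordinate functional, and the inequality forces $\Lambda_m$ to contain all pixels. In particular $m\ge n$.

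A given pixel is missed with probability $(1-1/n)^m\ge e^{-2m/n}$, so $2m\ge n\tau$. The time needed to draw all pixels has mean at least $n\ln n$ and variance at most $2n^2$. Chebyshev's inequality gives $m\ge n\ln n-2n$, and hence $3m\ge n\ln n$. Adding the two bounds proves the claim.

*Part 2.* Put $B=256LT$ and $q_t=B^t$ for $0\le t\le T$. Let $\Omega$ have $(2q_T)^2$ pixels, and set $m=|\Omega|/8$ and $n=m/L$. Then $n=B^{2T}/(2L)\in[L^T,L^{20T}]$. Choose disjoint sets $\Omega_1,\dots,\Omega_T\subseteq\Omega$, and identify $\Omega_t$ with the plane over the field with $q_t$ elements. Together they cover at most half of $\Omega$.

We define *chains* $(F_1,\dots,F_t)$ by induction, starting from the empty chain. To each chain of length $t-1$, assign a polynomial of degree less than $q_{t-1}$ over the field with $q_t$ elements, using different polynomials for different chains. The chain may be extended by any subset $F_t$ of the graph $\Gamma(F_1,\dots,F_{t-1})\subseteq\Omega_t$ of its polynomial. There are enough polynomials, because the number of chains of length $t-1$ is $2^{q_1+\dots+q_{t-1}}\le q_t^{\,q_{t-1}}$. Each graph has $q_t$ points, and two different graphs share fewer than $q_{t-1}$ points.

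For a chain $F$ of length $T$, let $x_F$ be the indicator of $F_1\cup\dots\cup F_T$. Let $K$ be the convex hull of all $\pm x_F$. Call $F$ *large* if $|F_t|\ge q_t/2$ for all $t$. Let $\mathcal Y$ consist of the functionals

$$y_F(x)=\sum_{t=1}^T\frac1{|F_t|}\sum_{k\in F_t}x[k],\qquad F\text{ large}.$$

Given $\Lambda_m$, define $F_t=\Gamma(F_1,\dots,F_{t-1})\setminus\Lambda_m$ successively. Condition on $\Lambda_m\cap(\Omega_1\cup\dots\cup\Omega_{t-1})$. The number of samples on the $t$-th graph is then hypergeometric, with mean and variance at most $q_t/4$. So it exceeds $q_t/2$ with probability at most $4/q_t$. Hence $F$ is large with probability at least $1-8/B\ge31/32$. In that case $x_F\in K_{\Lambda_m}$ and $y_F(x_F)=T$.

Now fix a large chain $F$. The variable $|F_t\cap\Lambda_n|$ has mean at least $q_t/(16L)$, and its variance is at most its mean. By Chebyshev's inequality, with probability at least $1-\sum_t64L/q_t\ge1/2$, we have $|F_t\cap\Lambda_n|\ge q_t/(32L)$ for all $t$. On this event, define $\tilde y$ like $y_F$, with $F_t\cap\Lambda_n$ in place of $F_t$. It vanishes on $K_{\Lambda_n}$, and $\tilde y(x_F)=y_F(x_F)$.

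Let $F'\ne F$ first differ from $F$ at the index $t_0$, and compare the $t$-th averages in $y_F(x_{F'})$ and $\tilde y(x_{F'})$.

- For $t<t_0$, both equal $1$.
- For $t=t_0$, both lie in $[0,1]$.
- For $t>t_0$, we have $|F_t\cap F_t'|<q_{t-1}$, so both lie in $[0,32L/B]=[0,1/(8T)]$.

Hence $|y_F-\tilde y|\le9/8$ on $K$, and $\omega_n(y_F)\le9/8$. ∎

### 3.3. Proofs of Lemma 2.6 and Corollary 2.7

*Proof of Lemma 2.6.* By the Cauchy–Schwarz inequality,

$$h_{\Lambda_n}(y)\le\eta\|\gamma\|_{\Lambda_n}+\sup_{x\in K}\Big(y(x)-\frac1n\sum_{k\in\Lambda_n}y_k(x)\Big).$$

The first term has mean at most $\eta\|\gamma\|_\mu$. For the second, let $\kappa\sim\mu^n$ be obtained from $\Lambda_n$ by Lemma 3.1. The average over $\Lambda_n$ is the conditional expectation of the average over $\kappa$. By Jensen's inequality and symmetrization [15], the second term has mean at most $\frac2n\mathbb E\sup_{x\in K}\sum_i\epsilon_iy_{\kappa_i}(x)$. Finally, $\omega_n(y)\le2\,\mathbb Eh_{\Lambda_n}(y)$ by Markov's inequality. ∎

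*Proof of Corollary 2.7.* Let $\mathcal Y$ consist of the functionals of Lemma 2.6 with $\gamma$ real and $\|\gamma\|_\mu\le1$, so that $\|x\|=\|Ax\|_\mu$. Fix $\gamma$ and $k_1,\dots,k_n$, and put

$$Z(x)=\sum_i\epsilon_i\gamma[k_i](Ax)[k_i],\qquad\sigma^2=\|A\|_\infty^2\sum_i\gamma[k_i]^2 .$$

The grid is connected and has fewer than $2|\Omega|$ edges. So at most $2(2|\Omega|)^p$ sets $E$ have an edge boundary $\partial E$ of size $p$. By Hoeffding's inequality, the variable

$$\Theta=\max_{E\subseteq\Omega}\frac{|Z(1_E)|}{\sqrt{1+|\partial E|}}$$

satisfies $\mathbb P\{\Theta>t\sigma\}\le\sum_{p\ge0}4(2|\Omega|)^pe^{-t^2(1+p)/2}$. Hence $\mathbb E_\epsilon\Theta\le C\sigma\sqrt{\ln|\Omega|}$.

For $x\in K$, the coarea formula gives

$$x=\int_{-M/2}^{M/2}1_{\{x>t\}}\,dt-\frac M2\,1_\Omega,\qquad\int_{-M/2}^{M/2}|\partial\{x>t\}|\,dt=\|\nabla x\|_1\le M(s-1).$$

By the Cauchy–Schwarz inequality, $|Z(x)|\le\frac32M\sqrt s\,\Theta$. Since $\mathbb E\sigma\le\|A\|_\infty\sqrt n$, Lemma 2.6 yields

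$$e_n\le2\eta+C\|A\|_\infty M\sqrt{s\ln|\Omega|/n}.$$

Apply Theorem 2.4 with $R=2$, $\tau=\ln|\Omega|$ and $n=\lfloor m/(C'\ln|\Omega|)\rfloor$, where $C'$ is a large constant. Then use $\|x\|_\mu\le\|Ax\|_\mu/\sigma_{\min}(A)$. If $n<2$, the claim follows instead from $\|A(u^\Lambda-f)\|_\mu\le\|A\|_\infty M$. ∎

### 3.4. Proof of Theorem 2.10

We use the contraction principle [15]: multiplying the terms of a sum with random signs by real numbers in $[-1,1]$ does not increase its expected norm. We also need the following variant of Pisier's bound for the Rademacher projection [21].

**Lemma 3.4.** *Let $F$ be a function of independent random variables $\xi_1,\dots,\xi_n$ with finite ranges. Suppose that $F$ takes values in the unit ball of a normed space of dimension $d\ge2$. Then $F_1=\sum_i(\mathbb E[F\mid\xi_i]-\mathbb EF)$ satisfies $\mathbb E\|F_1\|\le8\lceil\log_2d\rceil^2$.*

*Proof.* Let $F=\sum_jF_j$ be the orthogonal Hoeffding decomposition by degree. By John's theorem the norm is within a factor $\sqrt d$ of a Euclidean norm, so $\mathbb E\|F_j\|\le\sqrt d$.

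For $t\in[0,1]$, the function $\sum_jt^jF_j$ is obtained by redrawing each variable with probability $1-t$ and averaging. Its norm is therefore at most one. Let $p=\lceil\log_2d\rceil$. Then the polynomial $P(t)=\sum_{j\le p}t^jF_j$ satisfies $\mathbb E\|P(t)\|\le1+2^{-p}\sqrt d\le2$ on $[0,\frac12]$.

The Markov brothers' inequality for polynomials extends to values in a normed space by duality. It gives $\mathbb E\|P'(0)\|\le8p^2$, and $P'(0)=F_1$. ∎

*Proof of part 1.* Let

$$\mathcal U=\{v:a_n(v)\le1\}+\{w:\|\hat w\|_\mu\le\eta\}.$$

Both seminorms vanish exactly on the images whose spectrum avoids the support of $\mu$. So $\mathcal U$ is the sum of this subspace and a compact set, and it is closed, symmetric and convex. We claim that every $y\in\mathbb R^\Omega$ in the polar of $\mathcal U$, regarded as the functional $\langle y,\cdot\rangle$, satisfies

$$\omega_n(y)\le C\ln^2|\Omega| . \tag{3.5}$$

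For such $y$, the transform $\hat y$ vanishes off the support of $\mu$. Put $\gamma=\hat y/\mu$ on the support and $\gamma=0$ elsewhere. Then $y$ is the functional of Lemma 2.6. Testing against the second summand of $\mathcal U$ gives $\eta\|\gamma\|_\mu\le1$. Testing against the first gives $\langle y,v\rangle\le a_n(v)$ for all $v$.

Let $J^*$ be the dual norm of $J$. By the Hahn–Banach theorem, there is a function $F$ of the pairs $(\epsilon_i,k_i)$, $i\le n$, with $J^*(F)\le1$ and

$$\langle y,v\rangle=\mathbb E\Big\langle F,\sum_i\epsilon_i\Pi_{k_i}v\Big\rangle\qquad\text{for all }v .$$

By averaging, we may assume that $F$ is invariant under permutations of the pairs and under each change $k_i\mapsto-k_i$, and that it is odd under the simultaneous change of all signs. Then $\mathbb EF=0$ and $\mathbb E[F\mid\epsilon_i,k_i]=\epsilon_iz_{k_i}$, for vectors $z_k=z_{-k}\in\mathbb R^\Omega$.

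The operators $\Pi_k$ are self-adjoint, so $y=n\sum_k\mu_k\Pi_kz_k$. Taking Fourier transforms gives $\gamma[k]=n\,\widehat{z_k}[k]$ on the support of $\mu$. The functionals $y_k$ of Lemma 2.6 are therefore $y_k=n\langle\Pi_kz_k,\cdot\rangle$, and

$$\omega_n(y)\le2+4\,\mathbb EJ^*\Big(\sum_i\epsilon_i\Pi_{k_i}z_{k_i}\Big)\le2+4\,\mathbb EJ^*\Big(\sum_i\epsilon_iz_{k_i}\Big).$$

The second inequality is the usual averaging argument for random Fourier series (compare [17]). It follows from the last expression in (2.4), the translation invariance of $J^*$ and the contraction principle. Lemma 3.4 now gives (3.5).

By Theorem 2.3 with $R=2$ and the bipolar theorem, with probability at least $1-e^{-\tau}$ we have $K_{\Lambda_m}\subseteq D\,\mathcal U$, where $D=C\ln n\ln^2|\Omega|$.

It remains to treat $H_n$, which is empty under S1. Under S2, $|H_n|<2n$. By Chernoff's bound, with probability at least $1-2ne^{-m/(16n)}\ge1-e^{-\tau}$, each $k\in H_n$ is drawn at least $m\mu_k/2$ times. Then every $x\in K_{\Lambda_m}$ satisfies $\sum_{k\in H_n}\mu_k|\hat x[k]|^2\le2\eta^2$.

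On both events, write $x\in K_{\Lambda_m}$ as $v+w$ with $a_n(v)\le D$ and $\|\hat w\|_\mu\le D\eta$. Let $v'$ be $v$ with the frequencies in $H_n$ removed, and put $w'=x-v'$. Then $a_n(v')\le D$ by the contraction principle. Also $\widehat{w'}$ equals $\hat x$ on $H_n$ and $\hat w$ elsewhere, so $\|\widehat{w'}\|_\mu\le(D+2)\eta$. Thus $x\in(D+2)\mathcal G_n$. The error bound follows from (2.2).

*Proof of part 2.* Put $n=512m$. Choose $x=v+w\in\mathcal G_n$ as in Definition 2.9, with $\|x\|=r_n$. For a pair $\alpha=\{k,-k\}$, let $P_\alpha=|\alpha|\,\Pi_k$ be the orthogonal projection onto these frequencies. Call $\alpha$ *light* if it is disjoint from $H_n$. In that case $n\mu(\alpha)\le1$.

Make a Poisson number $n'$ of draws from $\mu$, with $\mathbb En'=n$, and let $U$ be the set of pairs that are hit. Give the pairs independent random signs $\epsilon_\alpha$, and set

$$z=\sum_{\alpha\in U}\epsilon_\alpha P_\alpha v .$$

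A nonempty sum of random signs is symmetric and has mean absolute value at least one. Grouping the draws by pairs, Jensen's inequality and the contraction principle give $\mathbb EJ(z)\le2\,\mathbb Ea_{n'}(v)$. Since $a_j(v)$ is nondecreasing and subadditive in $j$,

$$\mathbb EJ(z)\le2\,a_n(v)\,\mathbb E\lceil n'/n\rceil\le4 .$$

Let $U_+=\{\alpha\in U:\epsilon_\alpha=1\}$. The light pairs belong to $U_+$ independently, with probabilities

$$\tfrac12\big(1-e^{-n\mu(\alpha)}\big)\ge\tfrac14n\mu(\alpha)\ge1-e^{-128m\mu(\alpha)} .$$

So we can couple $U_+$ with a second sequence of independent draws from $\mu$, in such a way that $U_+$ contains every light pair hit by its first $n''$ terms. Here $n''$ is Poisson with mean $128m$ and is independent of that sequence. Let $\Lambda_m$ consist of the first $m$ terms of the sequence, or the first $m$ distinct terms under S1.

If a light pair exists, then under S1 we have $m\le|\Omega|/2$. In both schemes the number of terms used then has mean at most $2m$, so it is at most $64m$ with probability at least $31/32$. By Chebyshev's inequality, $n''\ge64m$ with probability at least $31/32$. Hence, with probability at least $15/16$, every light pair that meets $\Lambda_m$ belongs to $U_+$. This is trivially true if there is no light pair. On this event $\hat x-\hat z=\hat w$ on $\Lambda_m$, since $\hat v$ vanishes on $H_n$.

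By Markov's inequality, each of the events $J(z)\le64$ and $\|\hat w\|_{\Lambda_m}\le4\eta$ has probability at least $15/16$. Since $z$ has a symmetric law, $\|x-z\|\ge\|x\|$ with probability at least $1/2$. All four events occur with probability at least $\frac12-\frac3{16}>\frac14$. In that case $(x-z)/65\in K_{\Lambda_m}$, and (2.2) completes the proof. ∎

## 4. Conclusion

For any linear operator and any symmetric convex class, the worst-case error of restoration from samples drawn by S1 or S2 is governed by a single linear functional fixed in advance. The comparison costs a logarithm in the sample size and a logarithm in the error, and neither can be removed in general. For Fourier samples and translation invariant priors, it leads to a deterministic two-sided description of the error, up to powers of logarithms. This includes the model (1.2) with weights that do not depend on the position.

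We do not know whether the factor $\ln^2|\Omega|$ in Theorem 2.10 is needed. Our arguments do not cover samples acquired in large groups, such as lines in $k$-space, and they treat the noise as adversarial. It would also be useful to minimize $r_n$ over $\mu$ for specific frames, since by Theorem 2.10 this yields a sampling density that is optimal up to logarithmic factors.
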